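# An Ising Threshold for Stable Identification in Missing Data Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing data graph with no self-censoring and no colluders identifies the distribution of the complete data. The identifying formula reweights fully observed records, which become exponentially rare as the number of variables $K$ grows. We ask when low-dimensional marginals can be recovered stably regardless of $K$.

Suppose that each variable is observed with a probability in $[a,b]$ determined by at most $d$ other variables, and that these parent sets are disjoint. We show that the worst-case ambiguity left by the data near a variable is given exactly by the magnetization of an Ising model. This yields a threshold at $b/a=(d+1)/(d-1)$. Below it, identification is Hölder continuous uniformly in $K$, and $\mathrm{poly}(1/\varepsilon)\log K$ samples suffice for finite alphabets, even if the graph and the mechanism are unknown. Above it, no bounded number of variables at a time suffices. If also $b\le0.87$, estimating one binary mean can require $\exp(K^{c})$ samples, even if the mechanism is known. We also locate the corresponding threshold for Erdős–Rényi missingness graphs.

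## 1 Introduction

Learning from incomplete data requires assumptions about why entries are missing. Missing data graphs, or $m$-graphs, express these assumptions as edges into the missingness indicators (Mohan et al., 2013). Nabi et al. (2020) showed that such a graph identifies the full law exactly when it has no self-censoring edges and no colluders. Sethuraman et al. (2026) build their causal discovery method, MissNODAG, on this result. Their consistency proof uses the continuity of the map $\Psi$ from the observed law to the full law, which keeps an incorrect graph at a positive distance from the observed data.

That continuity statement concerns a fixed $K$, and the formula for $\Psi$ passes through the complete records. The same paper reports experiments with 40 variables and 30% missing entries. If entries went missing independently at that rate, fewer than one record in a million would be complete. Sparsity does not obviously help. To correct for the missingness of one variable we must see the parents of its indicator, which requires correcting for their missingness, and so on through the graph. This raises the question: *when is $\Psi$ continuous uniformly in the number of variables?*

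Earlier work falls into three groups. The first treats identification and estimation for a fixed set of variables. It includes the no self-censoring model (Shpitser, 2016; Sadinle & Reiter, 2017), its semiparametric theory (Malinsky et al., 2022), and recursive weighting estimators (Guo & Nabi, 2026). Closest in motivation are Phung et al. (2025), who allow missingness patterns without support and give an example with no complete records. These results do not provide bounds uniform in $K$. The second group studies high-dimensional estimation under contamination models, where the target need not be identified (Verchand et al., 2026). The third is lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013; Polyanskiy et al., 2017), which gives dimension-free guarantees through signed linear estimators. There the erasures are independent of the data, so low-dimensional marginals are easy to estimate.

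**Contributions.** We answer the question for mechanisms with disjoint parent sets and for sparse random $m$-graphs. The deciding quantity is the *contrast*
$$\theta=\frac{b-a}{b+a}.$$
We determine exactly how much the data within distance $L$ of a variable can leave undetermined about its law. We then prove polynomial, dimension-free bounds when $d\theta<1$, and a stretched-exponential lower bound when $d\theta>1$.

The transition is different from percolation of the missing entries. For $d=3$, observation probabilities in $[0.3,0.55]$ always give stable identification, although the missing entries percolate on a ternary tree. Probabilities in $[0.4,0.85]$ do not.

Section 2 gives the setup, and Section 3 states the threshold results. Section 4 treats random graphs and additive noise models, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Problem Setup

**Missing Data Model.** Let $X=(X_1,\dots,X_K)$ take values in a product of measurable spaces, and let $R\in\{0,1\}^K$ be the missingness indicators. We observe $Y_k=X_k$ if $R_k=1$, and $Y_k={?}$ otherwise. A full law $p$ consists of a *target law* $p(X)$ and a *mechanism* $p(R\mid X)$. The target law is unrestricted, so it may come from a cyclic structural equation model. The mechanism factorizes as $\prod_kp(R_k\mid\mathrm{pa}(R_k))$ along an $m$-graph that is acyclic on $R$.

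**Assumption 1.** The $m$-graph contains no edge $X_k\to R_k$ and no configuration $X_j\to R_k\leftarrow R_j$.

Define the *propensity* $\pi_k=p(R_k=1\mid X,R_{-k})$. Under Assumption 1, no factor contains both $R_k$ and $X_k$, so $\pi_k$ does not depend on $X_k$.

Fix $0<a<b<1$ and integers $D\ge d\ge2$. Let $\mathcal M$ be the class of full laws satisfying Assumption 1 in which each $\pi_k$ takes values in $[a,b]$ and depends on $(X_j,R_j)$ for at most $D$ indices $j$.

When there are no edges between indicators, write $A_k=\{j:X_j\to R_k\}$. In that case $\pi_k=\pi_k(X_{A_k})$, and the indicators are independent given $X$.

**Definition 2.** A law in $\mathcal M$ is a *forest law* if its $m$-graph has no edges between indicators, and the sets $A_k$ are pairwise disjoint and of size at most $d$.

**Distances.** We write $\|\cdot\|$ for total variation distance. For full laws $p,p'$ on the same spaces, let
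$$\eta_s(p,p')=\max_{|S|\le s}\|p(Y_S)-p'(Y_S)\|.$$
This is the discrepancy visible in $s$ columns of the data. It is at most $\|p(Y)-p'(Y)\|$.

Our goal is to recover $p(X_T)$ for sets $T$ of size at most a fixed $t$. Constants may depend on $a,b,d,D,t$, but never on $K$. The constant $C$ may change from line to line.

## 3 The Stability Threshold

### 3.1 Information in a Neighborhood

Consider an $m$-graph with no edges between indicators. A *chain* of length $\ell$ is a sequence $1=k_0,\dots,k_\ell$ with $k_{i+1}\in A_{k_i}$. Let $B_L$ be the set of endpoints of chains of length at most $L$. The graph is a *tree to depth $L$* if these chains have distinct endpoints. Define
$$\mu_k^{(0)}=\mathbb 1\{A_k\ne\emptyset\},\qquad 
\mu_k^{(L)}=\tanh\Big(\sum_{j\in A_k}\operatorname{artanh}\big(\theta\mu_j^{(L-1)}\big)\Big).\tag{1}$$
This is the classical recursion for the root magnetization of the Ising model on a tree, with coupling $\operatorname{artanh}\theta$ and positive boundary spins (see Lyons, 1989).

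**Theorem 3.** *Suppose the $m$-graph is a tree to depth $L+1$. Let $p,p'$ share a mechanism on this graph with propensities in $[a,b]$, and suppose $p(Y_{B_L})=p'(Y_{B_L})$. Then*
$$\|p(X_1)-p'(X_1)\|\le\theta\mu_1^{(L)}.$$
*For every such graph, equality holds for some pair with binary variables.*

On the $d$-ary tree, $\mu_1^{(L)}\to0$ exactly when $d\theta\le1$. Equivalently, $b/a\le(d+1)/(d-1)$.

### 3.2 Below the Threshold

Theorem 3 alone does not give a polynomial rate. Accuracy $\varepsilon$ requires a neighborhood with $\mathrm{poly}(1/\varepsilon)$ variables, which is fully observed with exponentially small probability. The next result uses only $O(\log(1/\varepsilon))$ variables at a time.

**Theorem 4.** *Suppose $d\theta<1$. There are constants $C$, $\lambda<1$ and $\alpha>0$ such that, for every forest law $p$, every $p'\in\mathcal M$, every $|T|\le t$ and every $m\ge1$,*
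$$\|p(X_T)-p'(X_T)\|\le C\lambda^m+C^m\eta_{Cm}(p,p').\tag{2}$$
*In particular,*
$$\|p(X_T)-p'(X_T)\|\le C\,\|p(Y)-p'(Y)\|^\alpha.\tag{3}$$
*If $d\theta=1$, the left side still tends to zero with $\|p(Y)-p'(Y)\|$, uniformly in $K$, $p$, $p'$ and $T$.*

The competitor $p'$ may have a different $m$-graph, with shared parents and edges between indicators. This is the comparison made in a score-based search. By (3) and Pinsker's inequality, a candidate that misstates a $t$-variable marginal by $\varepsilon$ loses at least $\varepsilon^{2/\alpha}/C$ in expected observed log-likelihood, for every $K$.

**Corollary 5.** *Suppose $d\theta<1$ and each variable takes at most $v$ values. Let $\varepsilon,\delta\in(0,1/2]$. From $\varepsilon^{-C}\log(K/\delta)$ observed samples of an unknown forest law, one can estimate all marginals on at most $t$ variables to within $\varepsilon$, with probability at least $1-\delta$. Here $C$ also depends on $v$.*

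### 3.3 Above the Threshold

**Theorem 6.** *Suppose $d\theta>1$. There are constants $\varepsilon_*,c>0$ such that each of the following is realized by two forest laws $p,p'$ on binary variables, with a common mechanism and $\|p(X_1)-p'(X_1)\|\ge\varepsilon_*$.*

*(a) For any given $s$ and all large $K$, $\eta_s(p,p')=0$.*

*(b) If $b\le0.87$, then for all large $K$, $\|p(Y)-p'(Y)\|\le\exp(-K^c)$.*

The laws in (b) satisfy Assumption 1, so both are identified. Yet any test that distinguishes them with both error probabilities at most $1/3$ needs at least $\exp(K^c)/3$ samples.

The exponent in (3) and the restriction on $b$ both reflect real obstructions. Let $h=2ab/(a+b)=b(1-\theta)$.

**Proposition 7.**

*(i) If $dh^d<d\theta<1$, then any exponent in (3) satisfies $\alpha\le\log(d\theta)/\log(dh^d)<1$.*

*(ii) Let $d$ be large, $a=1-3/d$ and $b=1-1/(2d)$, so that $d\theta>1$. For a forest law with known mechanism and any $|f|\le1$, the mean $\mathbb Ef(X_1)$ has an unbiased one-sample estimator with variance at most $2$.*

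For fixed $b\le0.87$, part (i) forces $\alpha\to0$ as $d\theta\uparrow1$. In the regime of part (ii), root-$n$ estimation is possible, but by Theorem 6(a) it must use unboundedly many columns jointly.

## 4 Random Graphs and Additive Noise Models

The simulations of Sethuraman et al. (2026) use Erdős–Rényi $m$-graphs, logistic mechanisms and contractive structural equations. We consider these features in turn.

**Random graphs.** Let $G$ contain each edge $X_j\to R_k$, $j\ne k$, independently with probability $\gamma/K$, and no edges between indicators. Parent sets may now overlap. Let $\Delta_G(\eta)$ be the supremum of $\|p(X_1)-p'(X_1)\|$ over pairs of laws on $G$ with propensities in $[a,b]$ and $\|p(Y)-p'(Y)\|\le\eta$.

**Theorem 8.** *If $\gamma\theta<1$, then for every $\varepsilon>0$ there is $\eta>0$ such that*
$$\limsup_{K\to\infty}\Pr(\Delta_G(\eta)>\varepsilon)\le\varepsilon.$$
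*If $\gamma\theta>1$ and $b\le2/3$, then there is $\varepsilon>0$ such that, for every $\eta>0$,*
$$\liminf_{K\to\infty}\Pr(\Delta_G(\eta)\ge\varepsilon)\ge\varepsilon.$$

**Additive noise models.** Restricting the functional forms in this way does not remove the instability.

**Proposition 9.** *Suppose $d\theta>1$ and $b\le0.87$. There is $c>0$ such that, for all large $K$, there are two models $X=\mathrm F(X)+\epsilon$ with the following properties.*

1. *Each $\mathrm F$ is smooth and contractive, and the noise coordinates are independent Gaussians.*
2. *The models share a linear logistic mechanism with disjoint parent sets of size at most $d$. Its propensities lie in $[a,b]$ outside an event of probability $\exp(-K^c)$.*
3. *The observed laws are within $\exp(-K^c)$, while the values of $\Pr(X_1>0)$ differ by at least $c$.*

## 5 Discussion

Assumption 1 decides whether the full law is identified. For tree-like mechanisms, the contrast and the branching of the $m$-graph decide whether this identification is local. Under the stated bounds on $b$, they also decide whether it is stable as $K$ grows.

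The results have three limitations. First, the stability theorems require the true mechanism to have conditionally independent indicators and a forest or sparse random graph. Theorem 6 shows that the threshold over all graphs with at most $d$ parents per indicator can be no larger. We have not determined whether it is the same. Second, Corollary 5 is a statistical guarantee, and its estimator is not claimed to be computationally efficient. Third, the lower bounds concern observational data and target laws with high-order dependence. Interventions or a sparse target graph may allow better guarantees.

Two further problems are to find the optimal exponent in (3), and to locate the boundary for estimators that use all columns when $b$ is close to one.

# Appendix

Appendix A constructs the estimators, and Appendix B constructs the hard pairs of laws. Appendix C proves the results of Section 4.

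## A Upper Bounds

### A.1 Signed Weights

Fix a forest law and a set $T$, and put $\bar A_k=A_k\setminus T$. In the digraph with arcs from $k$ to $\bar A_k$, nodes of $T$ have no incoming arc and all other nodes have at most one. The part reachable from $T$ is therefore a disjoint union of finite trees rooted at $T$. In this appendix, (1) is evaluated with $\bar A_k$ in place of $A_k$.

Write $R_S=\prod_{k\in S}R_k$. A *statistic* is a finite sum $\sum_S\varphi_S(X_{S\cup T})R_S$. Its *size* is the largest $|S|$, and its *weight* is $\sum_S\sup|\varphi_S|$. Weight is subadditive and submultiplicative. If every $S$ contains $T$, the product of the statistic with any $f(X_T)$ is a function of $Y$.

Let $\bar\pi=(a+b)/2$ and $y_k=1-\pi_k/\bar\pi$, so that $|y_k|\le\theta$. Define
$$\mathcal T_k(V)=\frac{R_k}{\bar\pi}+\frac{R_ky_k}{\pi_k}V=\frac{R_k}{\pi_k}(1-y_k+y_kV).$$
If $V$ is a statistic whose terms all contain $R_{\bar A_k}$, then $\mathcal T_k(V)$ is a statistic whose terms all contain $R_k$. Its weight is at most $(1+\mathrm{weight}(V))/a$. If $V$ does not involve $R_k$, then
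$$\mathbb E[\mathcal T_k(V)\mid X]=1-y_k\big(1-\mathbb E[V\mid X]\big).\tag{4}$$

**Lemma A.1.** *For each $k$ and $L$ there is a statistic $W_k^{(L)}$, involving only indicators at depth at most $L$ in the subtree of $k$, such that every term contains $R_k$ and*
$$\big|\mathbb E[W_k^{(L)}\mid X]-1\big|\le\theta\mu_k^{(L)}.$$
*Its size and weight are bounded in terms of $a,d,L$.*

*Proof.* Take $W_k^{(0)}=\mathcal T_k(0)$ if $\bar A_k\ne\emptyset$, and $W_k^{(0)}=\mathcal T_k(1)$ otherwise. For $L\ge1$, put
$$m^\pm=\prod_{j\in\bar A_k}\big(1\pm\theta\mu_j^{(L-1)}\big),\qquad
W_k^{(L)}=\mathcal T_k\Big(\frac2{m^++m^-}\prod_{j\in\bar A_k}W_j^{(L-1)}\Big).$$
The factors are independent given $X$, so by induction their product has conditional mean in $[m^-,m^+]$. After rescaling, this mean differs from $1$ by at most
$$\frac{m^+-m^-}{m^++m^-}=\mu_k^{(L)}.$$
Now apply (4). The size and weight bounds follow by induction, since $m^++m^-\ge2$. ∎

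*Proof of the inequality in Theorem 3.* The construction uses only the tree structure to depth $L$, so it applies with $T=\{1\}$. For $|f|\le1$, the product $f(X_1)W_1^{(L)}$ is a function of $Y_{B_L}$, and so has the same mean under $p$ and $p'$. This mean is within $\theta\mu_1^{(L)}$ of both $\mathbb E_pf$ and $\mathbb E_{p'}f$. Total variation is half the supremum of $|\mathbb E_pf-\mathbb E_{p'}f|$ over such $f$. ∎

We will also use the following bounds for $e_j\in[0,1)$:
$$1-\prod_j(1-e_j)\le\tanh\Big(\sum_j\operatorname{artanh}e_j\Big)\le\sum_je_j.\tag{5}$$
They follow by induction from $e+e'-ee'\le(e+e')/(1+ee')\le e+e'$. In particular, $\mu_k^{(L)}\le(d\theta)^L$ for a forest law.

### A.2 Weights of Logarithmic Size

We interpolate between a fixed-depth weight and an exactly unbiased one, and truncate the Taylor series in the interpolation parameter. The truncation device is borrowed from approximate counting (Barvinok, 2016).

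**Lemma A.2.** *If $d\theta<1$, there are $C$ and $\lambda<1$ with the following property. For every $m\ge1$ there is a statistic $W$ of size at most $Cm$ and weight at most $C^m$, all of whose terms contain $R_T$, such that $|\mathbb E[W\mid X]-1|\le C\lambda^m$.*

*Proof.* Choose $\rho>1$ with $\rho d\theta<1$. Then choose $\delta>0$ small and $L$ large, so that
$$(1+\rho)\theta(d\theta)^L+\rho\theta\big((1+\delta)^d-1\big)\le\delta.\tag{6}$$
Working upward from the leaves, define polynomials in $z$ whose coefficients are statistics:
$$V_k(z)=(1-z)W_k^{(L)}+z\,\mathcal T_k\Big(\prod_{j\in\bar A_k}V_j(z)\Big).$$
Every term of $V_k$ contains $R_k$. Let $W$ be the sum of the coefficients of $z^0,\dots,z^m$ in $\prod_{k\in T}V_k(z)$.

*Bias.* Put $H_k(z)=1-\mathbb E[V_k(z)\mid X]$. By (4),
$$H_k(z)=(1-z)\big(1-\mathbb E[W_k^{(L)}\mid X]\big)+zy_k\Big(1-\prod_{j\in\bar A_k}(1-H_j(z))\Big).$$
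Induction from the leaves gives $H_k(1)=0$. Together with (6), it also gives $|H_k(z)|\le\delta$ for complex $|z|\le\rho$.

Thus $\prod_{k\in T}(1-H_k(z))$ equals $1$ at $z=1$ and is bounded by $(1+\delta)^t$ on this disc. Cauchy's coefficient estimate yields
$$|\mathbb E[W\mid X]-1|\le\frac{(1+\delta)^t\rho^{-m}}{\rho-1}.$$

*Size.* Let $s_0,w_0\ge1$ bound the sizes and weights of all the $W_k^{(L)}$. We claim that the coefficient of $z^i$ in $V_k$ has size at most $s_0(1+di)$. The terms from $W_k^{(L)}$ and $R_k/\bar\pi$ satisfy this. Any other term multiplies $R_k$ by at most $d$ coefficients whose degrees sum to $i-1$. By induction, its size is at most
$$1+s_0d+s_0d(i-1)\le s_0(1+di).$$
Hence $W$ has size at most $s_0(t+dm)$.

*Weight.* Let $N_k$ be the sum over $i$ of $\zeta^i$ times the weight of the $i$-th coefficient of $V_k$. Then
$$N_k\le(1+\zeta)w_0+\frac\zeta a\Big(1+\prod_{j\in\bar A_k}N_j\Big).$$
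For a sufficiently small constant $\zeta\in(0,1)$, induction gives $N_k\le2w_0$. So $W$ has weight at most $(2w_0)^t\zeta^{-m}$. ∎

### A.3 Unknown Mechanisms

The next lemma is a local, quantitative form of the odds ratio argument of Chen (2007), Nabi et al. (2020) and Malinsky et al. (2022).

**Lemma A.3.** *For $p,p'\in\mathcal M$ and every $k$, we have $\mathbb E_{p'}|\pi_k-\pi'_k|\le C\eta$, where $\eta=\eta_{(2D+1)^2}(p,p')$.*

*Proof.* Let $\mathcal N_k$ consist of $k$ and the indices on which $\pi_k$ or $\pi_k'$ depends. Let $r^J$ be the pattern with zeros exactly on $J$. Define functions $g_I$ by Möbius inversion from
$$\log\frac{p(r^J\mid x)}{p'(r^J\mid x)}=\sum_{I\subseteq J}g_I(x).$$
For any $k\in J$, the function $g_J$ is an alternating sum of values of $\operatorname{logit}\pi'_k-\operatorname{logit}\pi_k$ at the patterns $r^I$ with $I\subseteq J\setminus\{k\}$. It therefore vanishes unless $J\subseteq\mathcal N_k$, is bounded by $C$, and depends only on $x_{\mathcal N_k\setminus\{k\}}$. Since this holds for every $k\in J$, it does not depend on $x_J$.

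We prove $\mathbb E_{p'}|g_J|\le C\eta$ by induction on $|J|$, for $1\le|J|\le2D+1$. Put $S=\bigcup_{k\in J}\mathcal N_k$, and define
$$\nu=p(X_S\in\cdot\,,R_S=1),\qquad O=\frac{p(r^J\mid x)}{p(r^\emptyset\mid x)}.$$
Define $\nu'$ and $O'$ likewise. Changing the indicators in $J$ one at a time shows that $O$ depends only on $x_S$ and lies in $[1/C,C]$. It also shows that $O\,d\nu$ is the law of $X_S$ restricted to the event that exactly the coordinates $J$ of $S$ are missing.

The function $\varphi=\operatorname{sign}g_J$ is observed on that event. Hence
$$\Big|\int\varphi O\,d\nu-\int\varphi O'\,d\nu'\Big|\le2\eta.$$
Also $\int d|\nu-\nu'|\le2\eta$, so $\int\varphi(O-O')\,d\nu'\le C\eta$.

Since $O/O'=\exp\sum_{\emptyset\ne I\subseteq J}g_I$ and all these terms are bounded,
$$\varphi(O-O')\ge\frac{|g_J|}C-C\sum_{\emptyset\ne I\subsetneq J}|g_I|.$$
Finally, $a^{|S|}p'(X_S\in\cdot)\le\nu'\le p'(X_S\in\cdot)$. Integrating the last display completes the induction. The lemma follows from
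$$|\pi_k-\pi_k'|\le\sum_{J:\,k\in J\subseteq\mathcal N_k}|g_J|.\qquad∎$$

**Lemma A.4.** *Let $p\in\mathcal M$ have no edges between indicators. Let $W$ be a statistic of size $s$ and weight $w$ whose terms all contain $R_T$, and suppose $|\mathbb E_p[W\mid X=x]-1|\le e$ for all $x$. Then every $p'\in\mathcal M$ satisfies*
$$\|p(X_T)-p'(X_T)\|\le e+Csw\,\eta_{\max(s,C)}(p,p').$$

*Proof.* Let $|f(X_T)|\le1$. Comparing term by term gives $|\mathbb E_p[fW]-\mathbb E_{p'}[fW]|\le2w\eta_s$.

In each expectation $\mathbb E_{p'}[f\varphi_SR_S]$, replace the factors $R_k$ by $\pi_k(X)$ one at a time. Conditioning on $(X,R_{-k})$ shows that each replacement costs at most $\sup|\varphi_S|\,\mathbb E_{p'}|\pi_k'-\pi_k|$. By Lemma A.3, $\mathbb E_{p'}[fW]$ is therefore within $Csw\eta_C$ of $\mathbb E_{p'}\big[f\,\mathbb E_p[W\mid X]\big]$.

The latter is within $e$ of $\mathbb E_{p'}f$, and $\mathbb E_p[fW]$ is within $e$ of $\mathbb E_pf$. Take half the supremum over $f$. ∎

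### A.4 Proofs of Theorem 4 and Corollary 5

Lemmas A.2 and A.4 give (2). For (3), put $\eta=\|p(Y)-p'(Y)\|$. If $0<\eta<1$, take $m=\lceil\log(1/\eta)/\log(C/\lambda)\rceil$. If $\eta=0$, let $m\to\infty$. The case $\eta=1$ is trivial.

For the critical case, define the increasing function
$$\psi(u)=\tanh\big(d\operatorname{artanh}(\theta u)\big).\tag{7}$$
If $d\theta=1$, then $\psi(u)<u$ for $u>0$, because $d\ge2$. So $\mu_k^{(L)}\le\psi^{\circ L}(1)\to0$. Apply Lemma A.4 to $\prod_{k\in T}W_k^{(L)}$, choosing first $L$ large and then $\eta$ small. This proves Theorem 4.

For Corollary 5, choose $m=O(\log(1/\varepsilon))$ with $C\lambda^m\le\varepsilon/2$, and let $s=\lceil Cm\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical law of $n$ samples is within
$$\xi=(v+1)^s\sqrt{\frac{s\log(K(v+1))+\log(2/\delta)}{2n}}$$
of $p(Y)$ on every set of at most $s$ columns.

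Output any $\hat p\in\mathcal M$ that is this close to the empirical law. On the above event one exists, namely $p$, and $\eta_s(p,\hat p)\le2\xi$. The stated sample size makes the second term of (2) at most $\varepsilon/2$. ∎

## B Lower Bounds

### B.1 Two Operations on Pairs of Laws

A *gadget* consists of:

- a set of $\{\pm1\}$-valued variables with a forest mechanism;
- a set of *roots*, on which no propensity depends;
- two target laws $P^+,P^-$ such that the product $\sigma$ of the roots satisfies $\mathbb E_{P^\pm}\sigma=\pm u$ for some $u\ge0$.

We call $u$ the *bias*. Writing $Q^\pm$ for the observed laws, we call $\tau=\|Q^+-Q^-\|$ the *distance*.

The *base gadget* is a single root with constant propensity $a$ and $P^\pm=\delta_{\pm1}$. It has $u=1$ and $\tau=a$. We also allow an *empty gadget*, with the convention $\sigma=u=\tau=0$.

**Lemma B.1 (Layer).** *Given $j\ge1$ gadgets on disjoint variables, add $j$ new variables. Let the $i$-th new indicator have the roots of gadget $i$ as its parents. There is a gadget on this graph, with the new variables as roots, such that*
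$$u=\tanh\sum_i\operatorname{artanh}(\theta u_i),\qquad\tau\le h^j\sum_i\tau_i.$$
*Its observed laws agree on any set of columns that omits a new root. They also agree on any set on whose part in gadget $i$ the laws $Q_i^\pm$ agree, for every $i$.*

*Proof.* Give the $i$-th new variable the propensity $h/(1+\theta\sigma_i)$. This lies in $[a,b]$, since $h/(1+\theta)=a$ and $h/(1-\theta)=b$.

Let $U^\pm$ be uniform on the strings in $\{\pm1\}^j$ with product $\pm1$. Define the tilted measures and their masses by
$$M^\pm=\bigotimes_i(1+\theta\sigma_i)P_i^\pm,\qquad m^\pm=\prod_i(1\pm\theta u_i).$$
Set
$$P^\pm=\frac{U^\pm\otimes M^++U^\mp\otimes M^-}{m^++m^-}.$$
The bias is $(m^+-m^-)/(m^++m^-)$, which is the claimed value. Moreover,
$$P^+-P^-=\frac{(U^+-U^-)\otimes(M^+-M^-)}{m^++m^-}.$$

No propensity depends on a new root, and $U^+-U^-$ sums to zero over any one coordinate. So $Q^+-Q^-$ vanishes on patterns in which a new root is missing. When all new roots are observed, their propensities cancel the tilts, giving
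$$Q^+-Q^-=\frac{h^j}{m^++m^-}\,(U^+-U^-)\otimes\Big(\bigotimes_iQ_i^+-\bigotimes_iQ_i^-\Big).\tag{8}$$
The signed measure $U^+-U^-$ has absolute mass $2$, and $m^++m^-\ge2$. This proves the bound on $\tau$. The two agreement statements follow by marginalizing (8). ∎

**Lemma B.2 (Parity).** *From a gadget with one root, bias $u$ and distance $\tau$, one obtains a gadget with two roots, bias $u^2$ and distance $\tau^2$.*

*Proof.* On two disjoint copies, use the laws $\frac12(P^+\otimes P^\pm+P^-\otimes P^\mp)$. The product of the roots has mean $\pm u^2$. The observed laws differ by $\frac12(Q^+-Q^-)^{\otimes2}$. ∎

Lemma B.2 is the XOR step of Sahai & Vadhan (2003), and Section B.3 follows their strategy of alternating it with amplification. Lemma B.1 supplies the amplification. It increases the bias without increasing the observed distance.

### B.2 Equality in Theorem 3

We attach a gadget of bias $\mu_k^{(L-\ell)}$ to each node $k$ at depth $\ell\le L$, working upward.

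- If $A_k=\emptyset$, use the empty gadget.
- If $\ell=L$ and $A_k\neq\emptyset$, use a base gadget on one element of $A_k$.
- Otherwise apply Lemma B.1 to the gadgets attached to the elements of $A_k$, with those elements as the new roots.

The biases obey (1). No degree bound is needed for this construction. A final layer with the single root $X_1$ gives $\mathbb E_{P^\pm}X_1=\pm\theta\mu_1^{(L)}$.

By the last statement of Lemma B.1, the observed laws agree outside the base variables. These all lie at depth $L+1$. Make all unused variables constant, with propensity $a$. ∎

### B.3 Proof of Theorem 6

A *full layer* applies Lemma B.1 to $d$ copies of one gadget. It sends the bias $u$ to $\psi(u)$, defined in (7), and multiplies the distance by at most $dh^d$.

Since $\psi'(0)=d\theta>1$, there is $u_0\in(0,1)$ with $\psi(u)>u$ on $(0,u_0]$. By continuity and monotonicity, the iterates of any positive bias eventually reach $u_0$ and remain at least $u_0$. Put $\varepsilon_*=\theta u_0$.

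(a) Apply $s$ full layers to the base gadget, followed by a single-root layer. The final bias is at least $\varepsilon_*$. By the two agreement statements and induction, after $\ell$ layers the observed laws agree on every set of at most $\ell$ columns. Pad with constant variables to reach $K$.

(b) Since $h=b(1-\theta)<b(1-1/d)$ and $b\le0.87$,
$$dh^d<\frac{db^d}{e}\le\frac1{e^2\log(1/b)}<1.$$
So full layers do not increase the distance. Fix $J$ with $\psi^{\circ J}(\theta^2u_0^2)\ge u_0$.

A *round* consists of a single-root layer, then Lemma B.2, then $J$ full layers. All parent sets remain disjoint and of size at most $d$, as $d\ge2$. A round preserves the bound $u\ge u_0$, replaces $\tau$ by at most $\tau^2$, and multiplies the number of variables by at most a constant $C_0$.

Start from the base gadget, perform $i$ rounds, and add a single-root layer. The result has at most $C_0^i+1$ variables, bias at least $\varepsilon_*$, and distance at most $a^{2^i}$. Take $i=\lfloor\log(K-1)/\log C_0\rfloor$ and pad. Any $c<\log2/\log C_0$ works for large $K$. ∎

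### B.4 Proof of Proposition 7

(i) Apply $L$ full layers to the base gadget. The biases satisfy $0<u_L\le(d\theta)^L$ and $u_{L+1}=d\theta u_L(1-O(u_L^2))$. Since $\sum_Lu_L^2<\infty$, we get $u_L\ge(d\theta)^L/C$. The distance is at most $(dh^d)^L$. Add a single-root layer, substitute into (3), and let $L\to\infty$.

(ii) With $T=\{1\}$, define $W_k=\mathcal T_k(\prod_{j\in\bar A_k}W_j)$ upward from the leaves. By (4), $\mathbb E[W_k\mid X]=1$. Expanding the square gives
$$\mathbb E[W_k^2\mid X]=\frac{1+y_k^2\big(\prod_j\mathbb E[W_j^2\mid X]-1\big)}{\pi_k}.$$
If each factor is at most $1+4/d$, the right side is at most
$$\frac{1+\theta^2e^4}{a}=1+\frac3d+O(d^{-2}).$$
For large $d$, induction therefore bounds every second moment by $1+4/d$. The estimator is $f(X_1)W_1$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 8

We use the standard fact that, for fixed $L$, the depth-$(L+1)$ neighborhood of node $1$ converges in total variation to the first $L+1$ generations of a Galton–Watson tree with Poisson$(\gamma)$ offspring. On that tree, let $x_L=\mathbb E\mu_1^{(L)}$. Then $x_0=1-e^{-\gamma}$, and (5) gives
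$$1-e^{-\gamma\theta x_{L-1}}\le x_L\le\gamma\theta x_{L-1}.\tag{9}$$

Suppose $\gamma\theta<1$. Then $x_L\to0$. Choose $L$, and then $s$, so that with limiting probability at least $1-\varepsilon$ the neighborhood is a tree with at most $s$ nodes and $\theta\mu_1^{(L)}\le\varepsilon/2$.

On this event, apply Lemmas A.1 and A.4. Neither law has edges between indicators, so only singletons $J$ arise in Lemma A.3. All constants therefore depend only on $a,b,L,s$. This gives $\Delta_G(\eta)\le\varepsilon/2+C\eta$, and a small $\eta$ proves the first claim.

Suppose $\gamma\theta>1$. The increasing map $x\mapsto1-e^{-\gamma\theta x}$ exceeds $x$ for small positive $x$, so (9) gives $x_*=\inf_Lx_L>0$. Since $\mu_1^{(L)}\le1$, we have $\mu_1^{(L)}\ge x_*/2$ with probability at least $x_*/2$, for every $L$.

On this event, use the pair from Section B.2. Its marginals differ by at least $\theta x_*/2$. As $h\le2/3$, we have $jh^j\le8/9$ for every integer $j\ge1$. So Lemma B.1 bounds the observed distance by $(8/9)^L$. Take $\varepsilon=\theta x_*/2$ and choose $L$ with $(8/9)^L\le\eta$. ∎

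### C.2 Proof of Proposition 9

Choose $[a',b']\subset(a,b)$ whose contrast still exceeds $1/d$. Take the pair from Theorem 6(b) for this interval, on $N=\lfloor K/2\rfloor$ variables. Each nonconstant propensity is a function of $\sigma_k=\prod_{j\in A_k}X_j$. We modify the pair in three steps.

*Logistic mechanism.* Replace the signs in each nonempty $A_k$ by integers with sum $\sigma_k$. Choose all but one of them independently and uniformly from $\{1,\dots,M\}$, and let the last be determined by the sum. Any two values in $(0,1)$ can be written as $\operatorname{expit}(\pm w+z)$. So each propensity is now a logistic function of the sum of its parents.

If $A_k$ is fully observed, the law of its integers is determined by the original observed data. Otherwise, changing $\sigma_k$ changes the law of its observed integers by at most $2/M$. The observed distance therefore grows by at most $4N/M$.

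*Structural equations.* Add $N$ independent sources $\xi_i\sim\mathcal N(0,\omega^2)$, each with constant propensity $a$. With $\Phi$ the standard normal distribution function, put
$$U=\sum_i\Phi(\xi_i/\omega)\bmod1.$$
Then $U$ is uniform and independent of every proper subset of the sources.

Each recoded target law has finite support, so it is the law of $g^\pm(U)$ for a vector-valued step function $g^\pm$. All sources are observed with probability $a^N$. Adding them therefore increases the observed distance by at most $a^N$.

*Smoothing and noise.* Replace $g^\pm$ by smooth periodic functions that agree with them outside a set of arbitrarily small measure. Then add independent $\mathcal N(0,\kappa^2)$ noise to the $N$ outputs.

If the propensities were computed from the noiseless outputs, this noise would merely post-process the observed data and could not increase the distance. The actual propensities converge in probability to those values as $\kappa\to0$. So both changes add an arbitrarily small amount to the distance. With probability arbitrarily close to one, they also preserve the sign of $X_1$ and keep all propensities in $[a,b]$.

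The structural map $\mathrm F$ is zero on the source coordinates and equals $g^\pm(U)$ on the others. With the preceding choices fixed, its Lipschitz constant is $O(1/\omega)$, so it is contractive for large $\omega$. Take $M$ large, add an isolated Gaussian variable if $K$ is odd, and decrease $c$ as needed. ∎
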